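# Exact Solution Bases of Multiterminal Multicut Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassin extended the Gomory–Hu bound on the number of distinct minimum cut values to two families of problems: separating $k$ pairs of elements by a cut with two parts, and separating $q$ terminals by a cut with $q$ parts. We prove one exact bound that contains both and covers general multicuts. Consider the sets of at most $k$ pairs of $n$ elements whose separation requires at least $p$ parts, and allow cuts with at most $q$ parts, where $2\le p\le q\le n$. The maximum number of distinct optimal values equals the number of partitions $I_0,\dots,I_{b-1}$ of the elements, listed by least element, with $p\le b\le q$ and $\sum_j j|I_j|\le k$. The bound holds for arbitrary cut values and is attained by an undirected network. When distinct cuts have distinct values, the same number of minimum cut computations solves all the problems. A network with five nodes refutes Hassin's conjecture on 2-commodity flows.

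## 1. Introduction

In a *multicut problem* we are given some pairs of nodes of a network, and we seek a cheapest partition of the nodes that separates every given pair. Letting the pairs vary gives a multiterminal problem, whose members share few optimal values. For one pair and $n$ nodes there are at most $n-1$ values (Gomory and Hu 1961). Hassin (1988) allowed arbitrary values on the partitions and proved two tight generalizations. The problems of separating at most $k$ pairs by a partition into *two* parts have at most $\sum_{m=1}^k\binom{n-1}{m}$ values. The problems of separating $q$ terminals from one another by a partition into $q$ parts have at most $\binom{n-1}{q-1}$ values.

With three or more pairs, an optimal multicut may need more than two parts, and the first bound no longer holds. For this general case, Chitnis, Kamma and Krauthgamer (2016) used polynomials to prove the upper bound $\binom{n+k}{k}$, and gave a network with $\binom{n/2}{k}$ values. They report that a multicut bound was obtained earlier by Einstein and Hassin (2005), who used both ranks and polynomials, and that Hassin (1990) and Hartvigsen (2001) showed how to compute and store the values. We rely on their account of these three papers. Their own bounds determine the order of growth for fixed $k$. We know of no earlier determination of the maximum itself for general $k$.

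In this paper we determine the maximum for all $n$ and $k$, with any limit on the number of parts. List the parts $I_0,\dots,I_{b-1}$ of a partition of $\{1,\dots,n\}$ in increasing order of their least elements. For $2\le p\le q\le n$ define

$$
\Phi(n,k,p,q)=\Bigl|\Bigl\{\text{partitions } I_0,\dots,I_{b-1}\;:\;p\le b\le q,\ \ \sum_{j}j\,|I_j|\le k\Bigr\}\Bigr|. \tag{1}
$$

We show that if cuts may have at most $q$ parts, then the problems with at most $k$ pairs that require at least $p$ parts have at most $\Phi(n,k,p,q)$ distinct values. A single network on $n$ nodes attains this bound for all $k,p,q$. The ordinary multicut problem is the case $p=2$, $q=n$. Hassin's two theorems are the cases $p=q=2$, and $p=q$ with $k=\binom q2$.

The proof uses a solution basis, as Hassin's proofs do, but the binary solution matrix has too large a rank. Following the polynomial method, we replace its ones by values of a product of linear forms at points that represent the partitions. The new step is the choice of these points. We fix a generic decreasing sequence of affine subspaces, and represent a partition with $b$ parts by a point in the subspace of codimension $b$. This brings the rank down to exactly (1).

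The rank argument is recalled in §2 and the bound is proved in §3. In §4 we show that, when distinct cuts have distinct values, $\Phi(n,k,p,q)$ minimum cut computations suffice to solve all the problems. The counterexample to Hassin's conjecture is in §5.

## 2. Weighted solution bases

The statements in this section are those of Hassin (1988, §2), with real entries in place of binary ones. They are standard, and we prove them for completeness.

Let $X$ be a finite set of solutions and $v$ a real function on $X$. Each problem $i$ in a finite set $S$ has a nonempty feasible set $X_i\subseteq X$ and the value $V_i=\min\{v(x):x\in X_i\}$. Let $M(S)$ be the number of distinct values $V_i$.

A *weighted solution matrix* is a real matrix $A$, with rows $a_i$ for $i\in S$ and columns indexed by $X$, such that

$$a_i(x)\ne0\quad\text{if and only if}\quad x\in X_i .$$

Its rank is denoted by $r(A)$. A set of problems whose rows form a basis of the row space is a *solution basis*.

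**Lemma 2.1.** *Let $a=\sum_{j\in S'}c_ja_j$, where $S'\neq\emptyset$ and every $c_j$ is nonzero. Let $\mu=\min\{V_j:j\in S'\}$.*

(a) *If $v(x)<\mu$, then $a(x)=0$.*

(b) *If exactly one $h\in S'$ has $V_h=\mu$, and $x$ is optimal for $h$, then $a(x)\ne0$.*

**Proof.** We have $a_j(x)=0$ whenever $v(x)<V_j$. Hence every term vanishes in (a), and the only nonzero term in (b) is $c_ha_h(x)$. ∎

**Corollary 2.2.** *$M(S)\le r(A)$. Moreover, some set of at most $r(A)$ solutions contains an optimal solution of every problem.*

**Proof.** By Lemma 2.1(b), the rows of problems with pairwise distinct values are linearly independent. For the second assertion, apply the first to an injective function on $X$ that preserves the strict inequalities of $v$. ∎

## 3. Multiterminal multicut problems

A *cut* is a partition $P$ of $N=\{1,\dots,n\}$. We denote its number of parts by $b(P)$. The parts $I_0,I_1,\dots$ are numbered so that their least elements satisfy $1=m_0<m_1<\cdots$. These elements are the *leaders* of $P$.

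The *word* of $P$ is $(w_1,\dots,w_n)$, where $w_i=w_i(P)$ is the number of the part containing $i$. The words of cuts are exactly the integer sequences with

$$w_1=0,\qquad 0\le w_i\le 1+\max\{w_1,\dots,w_{i-1}\}\quad(i\geq2).$$

We write $Q\prec P$ if the word of $Q$ lexicographically precedes that of $P$. The *index* of $P$ is

$$\sigma(P)=\sum_{i}w_i=\sum_j j\,|I_j| .$$

Thus $\Phi(n,k,p,q)$ counts the set

$$\mathcal B=\{P:\ p\le b(P)\le q,\ \sigma(P)\le k\}.$$

This number is easy to compute. Let $T_{n,b}(t)$ be the sum of $t^{\sigma(P)}$ over the cuts with $b$ parts. Considering the last letter of the word gives

$$T_{n,b}=t^{b-1}T_{n-1,b-1}+(1+t+\dots+t^{b-1})\,T_{n-1,b},\qquad T_{1,1}=1 .$$

Then $\Phi(n,k,p,q)$ is the sum of the coefficients of $t^0,\dots,t^k$ in $T_{n,p}+\dots+T_{n,q}$. The words above are known as restricted growth functions, and the $T_{n,b}$ are a classical polynomial analogue of the Stirling numbers (Carlitz 1948, Milne 1982).

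A *demand graph* $D$ is a set of pairs of distinct elements of $N$. A cut is *feasible* for $D$ if it separates every pair of $D$. The least number of parts of a feasible cut is the chromatic number $\chi(D)$.

Let $2\le p\le q\le n$ and $k\ge1$. In the *multiterminal $(k,p,q)$-problem*, $X$ is the set of cuts with at most $q$ parts, $v$ is an arbitrary real function on $X$, and

$$S=\{D:\ |D|\le k,\ \ p\le\chi(D)\le q\}.$$

The condition $\chi(D)\le q$ only says that $D$ has a feasible solution. When $p=2$, the condition $\chi(D)\ge p$ only says that $D$ is nonempty.

With a cut $P$ we associate the demand graph

$$D_P=\bigl\{\{m_j,i\}:\ i\in N,\ 0\le j<w_i\bigr\}.$$

It requires each element to be separated from the leaders of all parts numbered before its own.

**Lemma 3.1.** *For every cut $P$:*

(a) *$|D_P|=\sigma(P)$ and $\chi(D_P)=b(P)$.*

(b) *$P$ is feasible for $D_P$, and no cut $Q\prec P$ is feasible for $D_P$.*

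**Proof.** If $j<w_i$, then $m_j<m_{w_i}\le i$. So $i$ is the larger element of exactly $w_i$ pairs of $D_P$, and $|D_P|=\sigma(P)$. The cut $P$ separates all these pairs. Since $D_P$ contains every pair of leaders, $\chi(D_P)=b(P)$.

Let $Q\prec P$. Let $i$ be the first position where their words differ, and put $j=w_i(Q)<w_i(P)$. The letter $j$ occurs in the common prefix, so part $j$ has the same leader $m_j<i$ in both cuts. The pair $\{m_j,i\}$ belongs to $D_P$ and is not separated by $Q$. ∎

We first give a network with many values. List the pairs of elements by their larger element, and then by their smaller element:

$$\{1,2\},\ \{1,3\},\ \{2,3\},\ \{1,4\},\ \{2,4\},\ \{3,4\},\ \dots$$

Let $G_n$ be the complete network in which the $\ell$th pair has capacity $2^{\binom n2-\ell}$. The value of a cut is the total capacity of the pairs that it separates.

**Theorem 3.2.** *On $G_n$, the multiterminal $(k,p,q)$-problem has at least $\Phi(n,k,p,q)$ distinct values.*

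**Proof.** We claim that $Q\prec P$ implies $v(Q)<v(P)$. Define $i$ and $j$ as in the proof of Lemma 3.1. The two cuts separate the same pairs within $\{1,\dots,i-1\}$. An element $e<m_j$ lies in a part numbered less than $j$, so both cuts separate $\{e,i\}$. The next pair in the list is $\{m_j,i\}$, which is separated by $P$ and not by $Q$. Its capacity exceeds the total capacity of all later pairs. This proves the claim.

For $P\in\mathcal B$, Lemma 3.1 now shows that $D_P\in S$ and that $P$ is its unique optimal cut. These cuts have distinct values. ∎

Hassin's binary matrix cannot give a matching upper bound when $q\ge3$. Already for $k=1$ and $p=2$, its $\binom n2$ rows are independent modulo 2, whereas $\Phi=n-1$. To see this, suppose that every cut with at most three parts separates an even number of pairs of a nonempty graph $F$. The cuts that isolate one element show that all degrees of $F$ are even. The cut that isolates each end of an edge of $F$ then separates an odd number of pairs, a contradiction.

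We therefore construct a weighted matrix. Its columns come from the following points.

**Lemma 3.3.** *There are affine functions $\lambda_1,\dots,\lambda_n$ on $\mathbb R^n$ with the following property. For every cut $P$, the $n$ equations*

$$
\begin{aligned}
\lambda_j(y)&=0, && j=1,\dots,b(P),\\
y_i-y_{m_{w_i}}&=0, && i\text{ not a leader of }P,
\end{aligned}\tag{2}
$$

*have a unique solution $z^P$. Two coordinates of $z^P$ are equal if and only if their indices lie in the same part of $P$.*

**Proof.** Regard the coefficients of $\lambda_1,\dots,\lambda_n$, including the constant terms, as indeterminates. Fix $P$ and put $b=b(P)$. Eliminating the nonleaders from (2) leaves $b$ equations in $y_{m_0},\dots,y_{m_{b-1}}$. Let $\Delta$ be the determinant of this system, and let $\Delta_0,\dots,\Delta_{b-1}$ be the numerators in Cramer's rule. The property holds for $P$ whenever

$$\Delta\prod_{j<j'}(\Delta_j-\Delta_{j'})\ne0 .$$

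The left side is a polynomial in the indeterminates. It is not identically zero, as the choice $\lambda_j(y)=y_{m_{j-1}}-j$, $j=1,\dots,b$, shows. The product of these polynomials over all cuts is therefore nonzero for some real choice of the coefficients. ∎

Fix such functions. For a demand graph $D$, let

$$f_D(y)=\prod_{\{e,i\}\in D,\ e<i}(y_i-y_e).$$

This is the graph polynomial, also used by Chitnis et al. (2016). By Lemma 3.3, $f_D(z^Q)\ne0$ if and only if $Q$ is feasible for $D$. Hence

$$A=\bigl(f_D(z^Q)\bigr)_{D\in S,\ Q\in X}$$

is a weighted solution matrix.

Write $g_P=f_{D_P}$. By Lemma 3.1, $g_P$ has degree $\sigma(P)$, and

$$g_P(z^P)\ne0,\qquad g_P(z^Q)=0\quad\text{if }Q\prec P\text{ or }b(Q)<b(P). \tag{3}$$

The next lemma is the main step. It is a form of Newton interpolation on the points $z^Q$. Its use of the clique on the leaders is related to the theorem of Kleitman and Lovász on polynomials of graphs with large chromatic number (see Lovász 1994), although we do not need that theorem.

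**Lemma 3.4.** *For every real polynomial $f$ of degree at most $k$, there are real numbers $c_P$ such that*

$$f(z^Q)=\sum_{P:\ \sigma(P)\le k}c_P\,g_P(z^Q)\qquad\text{for every cut }Q. \tag{4}$$

*Here $P$ and $Q$ may have any number of parts.*

**Proof.** Let $W$ be the vector space of all polynomials, of any degree, that admit a representation (4). We prove the following assertion by downward induction on $P$ in the order $\prec$:

$$g_Ph\in W\quad\text{for every nonzero polynomial }h\text{ with }\sigma(P)+\deg h\le k. \tag{5}$$

The cut with one part has $g_P=1$ and $\sigma(P)=0$, so (5) for this cut is the lemma.

Fix $P$ and $h$, and assume (5) for all cuts after $P$. This assumption is vacuous for the last cut. The $n$ affine functions in (2) have $z^P$ as their only common zero, so they form a system of coordinates centered at $z^P$. Expanding $h$ in these coordinates gives

$$h=h(z^P)+\sum_{j=1}^{b(P)}\lambda_j\,h_j+\sum_{i\text{ not a leader}}(y_i-y_{m_{w_i}})\,h'_i ,$$

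where each $h_j$ and $h'_i$ is zero or has degree at most $\deg h-1$. We multiply by $g_P$ and consider the three kinds of terms.

(i) The term $h(z^P)g_P$ belongs to $W$, because $\sigma(P)\le k$.

(ii) For $j\le b(P)$, the product $g_P\lambda_j$ vanishes at every point $z^Q$. If $b(Q)\ge j$, then $\lambda_j(z^Q)=0$ by (2). If $b(Q)<j$, then $b(Q)<b(P)$, and $g_P(z^Q)=0$ by (3). Hence $g_P\lambda_jh_j\in W$.

(iii) Let $i$ be a nonleader with $h'_i\neq0$, and put $j=w_i$. The letter $j$ occurs before position $i$, so

$$(w_1,\dots,w_{i-1},\,j+1,\,0,\dots,0)$$

is the word of a cut $P'$, and $P\prec P'$.

The graphs $D_{P'}$ and $D_P$ have the same pairs within $\{1,\dots,i-1\}$. The remaining pairs of $D_{P'}$ are $\{m_0,i\},\dots,\{m_j,i\}$, and all but the last of these belong to $D_P$. Consequently

$$g_P\cdot(y_i-y_{m_j})=g_{P'}\,u$$

for a polynomial $u$ of degree $\sigma(P)+1-\sigma(P')$. It follows that

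$$\sigma(P')+\deg(uh'_i)\le\sigma(P)+\deg h\le k .$$

By the induction hypothesis, the term $g_{P'}uh'_i$ belongs to $W$.

All terms belong to $W$, which proves (5). ∎

**Theorem 3.5.** *The problems $D_P$, $P\in\mathcal B$, form a solution basis of the multiterminal $(k,p,q)$-problem with respect to $A$. In particular, $r(A)=\Phi(n,k,p,q)$.*

**Proof.** These problems belong to $S$ by Lemma 3.1(a).

1. *Independence.* By (3), the submatrix $(g_P(z^Q))_{P,Q\in\mathcal B}$, ordered by $\prec$, is triangular with a nonzero diagonal.

2. *Spanning.* Let $D\in S$, and apply Lemma 3.4 to $f=f_D$. Suppose that $c_P\ne0$ for some $P$ with $b(P)<p$. Take the first such $P$ in the order $\prec$, and evaluate (4) at $Q=P$. The left side is zero, since $\chi(D)\ge p>b(P)$. On the right side, (3) removes the terms of cuts with at least $p$ parts and the terms of cuts after $P$. The other terms before $P$ have coefficient zero. Only $c_Pg_P(z^P)\ne0$ remains, a contradiction.

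   Thus $c_P=0$ whenever $b(P)<p$. By (3), the terms with $b(P)>q$ vanish at $z^Q$ for every $Q\in X$. So (4) expresses the row of $D$ as a combination of the rows of $D_P$, $P\in\mathcal B$. ∎

Together with Corollary 2.2 and Theorem 3.2, this gives our main result.

**Corollary 3.6.** *Let $2\le p\le q\le n$ and $k\ge1$. For every value function, the multiterminal $(k,p,q)$-problem satisfies*

$$M(S)\le\Phi(n,k,p,q),$$

*and some set of at most $\Phi(n,k,p,q)$ cuts contains an optimal cut for every problem in $S$. Equality holds on the network $G_n$.*

Both of Hassin's bounds follow, along with his solution bases.

If $p=q=2$, then $\sigma(P)=|I_1|$, and so $\Phi=\sum_{m=1}^{k}\binom{n-1}{m}$. The graphs $D_P$ are the stars centered at element 1. This is the bound of Hassin (1988, Theorem 3.4 and Corollary 3.5).

If $p=q$ and $k=\binom q2$, then $S$ contains all cliques on $q$ elements. A cut belongs to $\mathcal B$ exactly when it has $q$ parts and $I_1,\dots,I_{q-1}$ are singletons, so $\Phi=\binom{n-1}{q-1}$. The graphs $D_P$ are the cliques through element 1. This is the bound of Hassin (1988, Theorem 3.2 and Corollary 3.3).

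For ordinary multicuts, the bound can be written as a polynomial in $n$. Let $\varphi(s,d)$ be the number of partitions of $\{1,\dots,s\}$ with index at most $d$.

**Corollary 3.7.** *Let $n\ge2$, and allow cuts with any number of parts. The maximum number of distinct values of the multicut problems with between 1 and $k$ pairs is*

$$\Phi(n,k,2,n)=\sum_{s=1}^{k}\varphi(s,k-s)\binom{n-1}{s}. \tag{6}$$

*If $k\le n-1$, this is also the maximum for the problems with exactly $k$ pairs. Both maxima are attained on $G_n$.*

**Proof.** A cut with at least two parts is specified by the nonempty set $N\setminus I_0\subseteq\{2,\dots,n\}$ and a partition of this set. If the set has $s$ elements, the index of the cut exceeds the index of that partition by $s$. This gives (6).

Such a cut $P$ separates at least $n-1$ pairs. So if $\sigma(P)\le k\le n-1$, we can enlarge $D_P$ to exactly $k$ pairs, all separated by $P$. On $G_n$, the cut $P$ remains optimal for the enlarged problem. ∎

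**Table 1.** The coefficients $\varphi(s,k-s)$ in (6).

| $k\backslash s$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| 1 | 1 | | | | | |
| 2 | 1 | 1 | | | | |
| 3 | 1 | 2 | 1 | | | |
| 4 | 1 | 2 | 3 | 1 | | |
| 5 | 1 | 2 | 4 | 4 | 1 | |
| 6 | 1 | 2 | 5 | 7 | 5 | 1 |

For a fair comparison with the earlier method, note that the bound $\binom{n+k}{k}$ is easily tightened. After repeating factors, each $f_D$ is homogeneous of degree $k$ in the $n-1$ differences $y_i-y_1$. This gives the bound

$$\binom{n+k-2}{k}=\sum_{s=1}^k\binom{k-1}{s-1}\binom{n-1}{s}.$$

Counting all nonnegative words of length $s$ that begin with 0 and have sum at most $k-s$ shows that $\varphi(s,k-s)\le\binom{k-1}{s-1}$. For $s=2$ and $k\ge4$ the inequality is strict. So the tightened bound is exact for $k\le3$, and (6) is strictly smaller for all $k\ge4$ and $n\ge3$. For fixed $k$, both are asymptotic to $n^k/k!$, and the gain is in the lower order terms. For $n=10$ and $k=6$, the two polynomial bounds are $8008$ and $3003$, while the true maximum is $2097$.

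Finally, suppose that we are given $k$ sets of terminals, each with at least two elements, and that no set may lie within a single part. This is the Steiner multicut problem. Its optimal value is the least of the values obtained by choosing one pair from each set. Hence the feasible problems of this kind also have at most $\Phi(n,k,2,q)$ distinct values, however large the terminal sets are.

## 4. Maximum solution bases of the multiterminal multicut problem

A solution basis is *maximum* if the sum of the values of its problems is as large as possible. For one pair and arbitrary cut values, Cheng and Hu (1991) showed that $n-1$ minimum cut computations determine all the optimal values. Hassin (1990) gave an algorithm for maximum solution bases of more general families. We verify here that this kind of procedure works with a weighted matrix. The number of computations is then given by Theorem 3.5.

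A *computation* receives a problem in $S$ and returns an optimal cut and its value. We count only these computations, and not the linear algebra between them. As in Hassin (1988, §4), we exclude ties.

**Assumption 4.1.** *Distinct cuts in $X$ have distinct values.*

We use the notation of §2. The procedure maintains the set $B$ of solved problems, initially empty, and the optimal cut $x_j$ of each $j\in B$. For $i\in S$, let

$$u_i=\min\{v(x_j):\ j\in B,\ x_j\in X_i\},$$

with $u_i=\infty$ if there is no such $j$. Thus $V_i\le u_i$.

Call $i$ *certified* if $a_i$ lies in the span of the rows $a_j$ with $j\in B$ and $V_j\ge u_i$. In that case $V_i=u_i$, by Lemma 2.1(a). Every solved problem is certified, and a certified problem stays certified as $B$ grows.

The procedure repeats the following step until all problems are certified: *choose an uncertified problem with the largest $u_i$, solve it, and add it to $B$.*

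**Theorem 4.2.** *Under Assumption 4.1, the procedure finds a maximum solution basis of the multiterminal $(k,p,q)$-problem, and an optimal cut for every problem in $S$, with exactly $\Phi(n,k,p,q)$ computations. In the worst case over such value functions, no deterministic algorithm that learns about $v$ only through computations can determine all the optimal values with fewer.*

**Proof.** Let $\theta$ denote the value $u_i$ of the problem chosen at the current step. The numbers $u_i$ never increase, and the set of uncertified problems only shrinks. So $\theta$ never increases.

We first claim that no two problems of $B$ share a value smaller than $\theta$. Suppose that two solved problems have the same value $V$. By Assumption 4.1 they have the same optimal cut. When the second of them was chosen, this cut was already known, so $\theta$ was equal to $V$ at that step. Hence $\theta\le V$ at all later steps, which proves the claim.

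Next, the row of the chosen problem $i$ is not in the span of the rows of $B$. Suppose instead that $a_i=\sum_{j\in S'}c_ja_j$, with $S'\subseteq B$ and all $c_j\ne0$. Let $h\in S'$ have the least value. Since $i$ is uncertified, $V_h<u_i=\theta$. By the claim, no other member of $S'$ has this value. Lemma 2.1(b) shows that $x_h$ is feasible for $i$. Then $u_i\le V_h$, a contradiction.

The rows of $B$ therefore remain independent. At termination they span all rows, so $|B|=r(A)=\Phi(n,k,p,q)$. For each $i$, the cheapest of the cuts $x_j$ that is feasible for $i$ is optimal. Moreover, for every real $t$, the rows of $B$ with value at least $t$ span all rows with value at least $t$. No solution basis can have more members of value at least $t$ than $B$ has, and so $B$ is maximum.

For the lower bound, run any such algorithm on the cut values of $G_n$, which are distinct integers. If it makes fewer than $\Phi(n,k,p,q)$ computations, some $P\in\mathcal B$ is never returned. Increase $v(P)$ by $1/2$. The order of the cuts is unchanged, and so are all the answers received by the algorithm. The value of the problem $D_P$ has changed, however, so the algorithm is wrong on one of the two value functions. ∎

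## 5. Concluding remarks

Corollary 3.6 gives the largest possible number of distinct values. Hassin (1988, §5) asked when this number is forced by the absence of ties. He conjectured that it is forced for 2-commodity flows. That is, an undirected network whose two-part cuts all have distinct values should have exactly $\binom n2$ values for the problems with at most two pairs. The following example shows that the conjecture is false.

Take the wheel with a hub and a rim of four nodes, with unit capacities. Nine of its fifteen two-part cuts have value at most 4. These are the five cuts that isolate a node, and the four that isolate two adjacent rim nodes. The other six have value 5 or 6.

Every problem with at most two pairs has a feasible cut among the nine. If there is one pair, or if the two pairs share a node, it suffices to isolate a single node. If the pairs are disjoint, they contain at least three rim nodes. These nodes induce a connected subgraph of the rim that meets both pairs. Some rim edge therefore has one end in each pair, and isolating its two ends separates both pairs.

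Now add $2^{-e}$ to the capacity of the $e$th edge, $e=1,\dots,8$. Distinct cuts of a connected network have distinct edge sets, so all fifteen values become distinct. The same nine cuts are still the only ones of value less than 5. Hence there are at most $9<\binom52$ distinct minimum cut values. By the theorem of Hu (1963), the maximum total flow of two commodities equals the minimum value of a cut separating both pairs, so the same bound applies to the flow values.

We leave open how small the number of 2-commodity flow values can be in a network on $n$ nodes without ties.
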